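# LOSS OF DIRECTIONAL SPARSITY IN NULL CONTROL OF THE HEAT EQUATION: ABSOLUTE CONTINUITY AND FULL SUPPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The norm of $L^1(\Omega;L^2(0,T))$, extended to measures, is used to concentrate a parabolic control on a small set that does not change with time. We show that this effect disappears in null control of the Dirichlet heat equation. In any dimension, and for every nonzero initial datum in $L^2(\Omega)$, each null control of minimal norm in $\mathcal M(\Omega;L^2(0,T))$ is absolutely continuous and has full support. It is continuous on a dense open set that carries all of its mass. Absolute continuity also holds for smooth targets compatible with the boundary condition and, for null controls confined to a subregion, in the interior of that subregion. Full support persists when a Tikhonov term is added. If a tracking term with a stationary desired state is added as well, the support of the optimal null control contains that of the initial datum.

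*2020 Mathematics Subject Classification.* Primary: 49N60, 49K20; Secondary: 93B05, 35K05.

*Key words and phrases.* Directional sparsity, measure valued controls, null controllability, partial regularity.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded domain with boundary $\Gamma$. Given $T>0$, put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. To a control $u$ we associate the solution $y_u$ of
$$
\partial_ty-\Delta y=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0 .\tag{1}
$$
The control acts on $K=\bar\omega\cap\Omega$, where $\omega\subset\Omega$ is open. The main case is $\omega=\Omega$, in which the optimization chooses the location of the control freely. We consider
$$
(\mathrm P)\qquad \min\{\|u\|_{\mathcal M}:\ u\in\mathcal M,\ y_u(T)=y_T\},\qquad \mathcal M=\mathcal M(K;L^2(0,T)).
$$
Here $\mathcal M$ is the space of $L^2(0,T)$-valued measures of finite variation. On functions, its norm is the directional sparsity functional
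$$
j(u)=\int_\Omega\|u(x)\|_{L^2(0,T)}\,dx .
$$
For $\omega=\Omega$, $\kappa\ge0$ and $\nu,\mu>0$, we also consider
$$
(\mathrm P_{\kappa,\nu})\qquad\min\Big\{\frac\kappa2\|y_u-y_d\|^2_{L^2(Q)}+\frac\nu2\|u\|^2_{L^2(Q)}+\mu j(u):\ u\in L^2(Q),\ y_u(T)=0\Big\}.
$$

The purpose of $j$ is to decide where actuators should be placed. One would expect the solutions of (P) to live on points or surfaces, and those of $(\mathrm P_{\kappa,\nu})$ to have small support when $\mu$ is large. We prove that neither happens.

Our main result is Theorem 5.1. Under Assumptions 1 and 2 below, no solution of (P) has a singular part in $\omega$. For $\omega=\Omega$, the minimum is therefore attained in $L^1(\Omega;L^2(0,T))$, without a Tikhonov term or control bounds.

Theorem 6.1 adds that, for $\omega=\Omega$, $y_T=0$ and $y_0\ne0$, the solutions of (P) and $(\mathrm P_{0,\nu})$ have full support, however large $\mu$ is. For $\kappa>0$ and stationary $y_d$, the support contains that of $y_0$.

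Sparse controls were proposed for actuator placement in [22]. The functional $j$ was introduced in [13] and analyzed for semilinear equations in [3]. Our starting point is the work of Casas, Mateos and Rösch [4], whose error estimates were improved in [5]. For a tracking problem with $\nu>0$ and free terminal state, they show that the control vanishes exactly where the $L^2(0,T)$ norm of the adjoint state is at most $\mu$. In particular, it vanishes near $\Gamma$. They also show that finite element solutions obey a discrete version of this relation. The formulation in $\mathcal M$, again with a tracking term, is due to Kunisch, Pieper and Vexler [14]. Approximate controllability with measures is treated in [6]. When only finitely many linear conditions are imposed, minimizing a measure norm yields a solution with finitely many atoms [2].

Exact terminal conditions appear in the literature on optimal actuator and sensor regions [19, 11, 17]. There the unknown is a density bounded by one, so singular parts cannot arise. The irregularity of the adjoint state for null controls on a proper subregion was studied numerically in [20] and, in one dimension, analytically in [18]. The same phenomenon lies behind Theorem 6.1.

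The closest regularity results known to us concern other equations. Bounded desired states exclude Dirac masses in elliptic problems with $n=2,3$ [21], and the transport density in Monge's problem is absolutely continuous when the data are [9].

Several ideas are borrowed. The sign of the Laplacian at contact points is exploited as in [10, 21]. Ruling out a singular part by blowing up a differential constraint is in the spirit of [7], although our constraint is a terminal condition and is not covered by that theorem. Improvement of flatness by compactness is classical; see [8]. The passage from $e^{-\lambda t}$ to hyperbolic functions of $\sqrt\lambda\,\xi$ goes back at least to [15].

Section 2 contains the optimality conditions. In Section 3 they are put in a local, scale invariant form. Section 4 shows that local solutions close to a constant one are regular. Absolute continuity is proved in Section 5. Section 6 deals with the support and with the consequences for approximations.

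We work under the following hypotheses.

*Assumption 1.* The domain $\Omega$ is convex or of class $C^{1,1}$, the set $\omega$ is nonempty, and $y_0,y_d\in L^2(\Omega)$. In particular, $y_d$ does not depend on time.

*Assumption 2.* Either $y_T=0$, or else $\omega=\Omega$, both $y_T$ and $\Delta y_T$ belong to $H^1_0(\Omega)$, and $\Delta y_T$ is locally Lipschitz in $\Omega$.

## 2. Existence of solutions and first order optimality conditions

Let $A=-\Delta$ with Dirichlet conditions, and let $(\lambda_k,e_k)$ be its eigenpairs, normalized in $L^2(\Omega)$. We have $e_k\in C_0(\Omega)$, $\|e_k\|_\infty\le C\lambda_k^{n/4}$ and $\lambda_k\ge ck^{2/n}$.

The space $\mathcal M$ is the dual of $C_0(K;L^2(0,T))$. Every $u\in\mathcal M$ has a polar form $u=u'|u|$, with $\|u'(x)\|_{L^2(0,T)}=1$ for $|u|$-a.a. $x$; see [12, 14]. Duhamel's formula defines $y_u\in C([0,T];L^1(\Omega))$.

If $y_T=e^{T\Delta}y_0$, the only solution of (P) is zero, and we leave this case aside. We use the reversed time $s=T-t$, and call a function *caloric* if it solves $\partial_s\psi=\Delta\psi$.

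**Theorem 2.1.** *Problem* (P) *has a solution. There is a solution $\psi\in C((0,\infty);C_0(\Omega))$ of the Dirichlet heat equation such that*
$$
\int_0^T\psi(x,s)^2\,ds\le1\qquad\forall x\in K.\tag{2}
$$
*If $\bar u$ is any solution of* (P) *and $\alpha=|\bar u|$, then equality holds in* (2) *for $\alpha$-a.a. $x$, and*
$$
\bar u(t)=\psi(T-t)\,\alpha,\tag{3}
$$
$$
\int_K\int_0^h\psi^2\,ds\,d\alpha\le Ch\qquad\forall h\in(0,T).\tag{4}
$$
*If $\omega=\Omega$, then $\psi(s)=e^{s\Delta}f$ for some $f\in H^{-1}(\Omega)$.*

*Proof.* Let $V$ be the span of the functions $e^{-\lambda_ks}e_k(x)$, with the norm of $C_0(K;L^2(0,T))$. Put $\ell(\zeta)=(\zeta(0),y_T)-(\zeta(T),y_0)$. The observability inequality [15, 1] states that
$$
\|\zeta(s)\|_{L^2(\Omega)}\le C_s\|\zeta\|_{L^2(\omega\times(0,s))}\qquad\forall\zeta\in V,\ s>0 .
$$
If $\omega=\Omega$, a direct computation also gives $\|\zeta(0)\|_{H^{-1}}\le C\|\zeta\|_{L^2(Q)}$. Hence $\ell$ is bounded on $V$.

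A control is feasible if and only if, after time reversal, it extends $\ell$. By the Hahn–Banach theorem, (P) has a solution and its value is $\|\ell\|$.

Take $\psi_i\in V$ of norm one with $\ell(\psi_i)\to\|\ell\|$. By observability and parabolic smoothing, a subsequence converges to a solution $\psi$, uniformly on $\Omega\times[\delta,\infty)$ for every $\delta>0$. If $\omega=\Omega$, we may also assume that $\psi_i(0)\rightharpoonup f$ in $H^{-1}(\Omega)$. In both cases of Assumption 2, $\ell(\psi)$ is defined and equals $\|\ell\|$. Fatou's lemma gives (2). Moreover,
$$
\int_K\|\psi_i(x,T-\cdot)-\bar u'(x)\|^2_{L^2(0,T)}\,d\alpha\le2\alpha(K)-2\ell(\psi_i)\to0 .
$$
This proves (3) and the equality in (2).

Let $\psi_h=\psi(\cdot,\cdot+h)$. Its eigenfunction expansion converges uniformly, so $\int_K(\psi,\psi_h)_{L^2(0,T)}\,d\alpha=\ell(\psi_h)$. Therefore
$$
\int_K(\psi,\psi-\psi_h)_{L^2(0,T)}\,d\alpha=\langle f,y_T-e^{h\Delta}y_T\rangle-(\psi(T)-\psi(T+h),y_0)\le Ch .
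$$
The term containing $f$ is absent if $y_T=0$. Otherwise it is at most $h\|f\|_{H^{-1}}\|\Delta y_T\|_{H_0^1}$. Now (4) follows from
$$
2(\psi,\psi-\psi_h)\ge\|\psi\|^2-\|\psi_h\|^2=\int_0^h\psi^2\,ds-\int_T^{T+h}\psi^2\,ds.\qquad\square
$$

Fix a solution $\bar u$, with state $\bar y$ and variation $\alpha$. A point where equality holds in (2) is called a *contact point*. For $0<s<T$, define
$$
R(x,s)=1-\int_s^T\psi^2\,d\sigma,\qquad \Theta(x,s)=2\int_s^T|\nabla\psi|^2\,d\sigma+\psi(x,T)^2 .
$$
Since $\Delta(\psi^2)=2|\nabla\psi|^2+\partial_s(\psi^2)$, we have
$$
\partial_sR=\psi^2,\qquad \partial_sR-\Delta R=\Theta\ge0,\qquad\partial_s\Theta=-2|\nabla\psi|^2.\tag{5}
$$
By (2), $R\ge0$ in $\omega\times(0,T)$, and $R(x,0+)=0$ at contact points.

**Lemma 2.2.** *For $\alpha$-a.a. $x\in\omega$ we have $\int_0^T|\nabla\psi(x,s)|^2\,ds<\infty$.*

*Proof.* Fix $\delta\in(0,T)$ and a ball $B\Subset\omega$ containing $x$. In $B\times(0,\delta)$ we have $R\ge0$ and $\partial_sR-\Delta R\ge\Theta(\cdot,\delta)$. Comparison with the Dirichlet problem in $B$ gives
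$$
R(x,h)\ge\int_0^h\big(e^{\sigma\Delta_B}\Theta(\cdot,\delta)\big)(x)\,d\sigma\qquad(0<h<\delta).
$$
Hence $\Theta(x,\delta)\le\liminf_{h\to0}R(x,h)/h$ for every $\delta$. At contact points $R(x,h)=\int_0^h\psi^2\,ds$. By (4) and Fatou's lemma, the lower limit is finite $\alpha$-a.e. $\square$

We will have to treat separately the set
$$
\Omega^0=\{x\in\Omega:\Theta(x,T/2)=0\}.
$$
It lies in the zero set of the nonzero analytic function $\psi(\cdot,T)$, so it has Lebesgue measure zero. By analyticity in time, $\nabla\psi(x,s)=0$ for all $x\in\Omega^0$ and $s>0$.

## 3. The local optimality system

Write $Q_r(x)=B_r(x)\times(0,r^2)$, $Q_r=Q_r(0)$ and $\mathcal L=-\partial_s-\Delta$. Let $B$ be a ball or $\mathbb R^n$, and let $0<s_0\le\infty$. Let $F$ be a measure on $B\times(0,s_0)$ that is locally finite up to $s=0$. We say that $\mathcal LY=F$, $Y(0)=0$ if $Y\in L^1_{loc}(B\times[0,s_0))$ and
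$$
\iint Y(\partial_s\zeta-\Delta\zeta)\,dx\,ds=\int\zeta\,dF\qquad\forall\zeta\in C_c^\infty(B\times[0,s_0)).
$$

Interior estimates for $\mathcal L$ at a point involve only larger values of $s$. They therefore hold up to $s=0$ without any initial condition. We use them in two forms, for $r<1$.

* **(I)** Suppose $H\in L^1(Q_1)$, $U=\partial_sH$, and $\mathcal LU$ is smooth with bounded derivatives. Then every derivative of $U$ is bounded in $Q_r$ in terms of $\|H\|_{L^1}$ and the bounds on $\mathcal LU$.
* **(II)** Suppose $Y_i$ is bounded in $L^1(Q_1)$ and the measures $\mathcal LY_i$ have bounded mass. Then $Y_i$ is relatively compact in $L^1(Q_r)$.

For (II), subtract the convolution of $\mathcal LY_i$ with the locally integrable fundamental solution. These convolutions are relatively compact in $L^1(Q_1)$, and the remainders solve the homogeneous equation.

**Definition 3.1.** A *local solution* in $B\times(0,s_0)$ is a tuple $X=(\alpha,\psi,R,Y,g)$ with the following properties.

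1. $\alpha\ge0$ is a Radon measure on $B$, $\psi$ is caloric, and $g=g(x)$ is Lipschitz.
2. $R\ge0$ is continuous, and (5) holds with a locally Lipschitz function $\Theta$.
3. $\rho:=R(\cdot,0+)$ vanishes $\alpha$-a.e.
4. $\mathcal LY=\psi\alpha+g$ and $Y(0)=0$.
5. Put $S(x,r)=\sup_{B_r(x)}R(\cdot,r^2)$. There is $\Lambda$ such that, whenever $\bar B_{2r}(x)\subset B$ and $4r^2<s_0$,
$$
\|\Theta(\cdot,r^2)\|_{L^\infty(B_r(x))}+r\|\nabla\Theta(\cdot,r^2)\|_{L^\infty(B_r(x))}\le\Lambda r^{-2}S(x,2r).\tag{6}
$$

Note that $\int_0^s\psi(x,\sigma)^2\,d\sigma\le R(x,s)$ for all $x$, with equality $\alpha$-a.e.

Given $x_0\in B$, $r,\gamma>0$ and $m\ne0$, the *rescaling* $X[x_0,r,m,\gamma]$ consists of
$$
\frac{\alpha(x_0+r\,\cdot)}{\gamma r^n},\qquad\frac\psi m,\qquad\frac R{m^2r^2},\qquad\frac{Y+r^2s\,g(x_0)}{\gamma mr^2},\qquad\frac{g-g(x_0)}{\gamma m},
$$
where $\psi,R,Y,g$ are evaluated at $(x_0+rx,r^2s)$. It is a local solution with the same $\Lambda$. A rescaling of a rescaling is again a rescaling.

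**Lemma 3.2.** *Let $x_0\in\omega$ be a contact point, and set $Y(s)=\bar y(T-s)-y_T$ and $g=\Delta y_T$. For small $r_0$, the tuple $(\alpha,\psi,R,Y,g)$ is a local solution in $Q_{r_0}(x_0)$. Moreover, $S(x_0,r)\ge cr^4$ for small $r$, and $S(x_0,r)\ge cr^2$ if $x_0\notin\Omega^0$.*

*Proof.* Only (6) and the lower bounds need proof. Let $S=S(x,2r)$, and center all balls at $x$. Interior estimates give
$$
|\nabla^k\psi(\cdot,r^2)|^2\le CSr^{-2-2k}\quad\text{in }B_{15r/8}.
$$
Testing $\Theta=\psi^2-\Delta R$ at $s=r^2$ with a cutoff function yields
$$
r^{-n}\int_{B_{7r/4}}\Theta(\cdot,r^2)\,dx\le CSr^{-2}.\tag{7}
$$

We have $\Theta(\cdot,r^2)\ge\Theta_0:=\Theta(\cdot,T/2)\ge0$. If $\Theta_0(x_0)>0$, then (7) gives $S\ge cr^2$. If $\Theta_0(x_0)=0$, then
$$
\Delta\Theta_0(x_0)=4\int_{T/2}^T|\nabla^2\psi(x_0,s)|^2\,ds .
$$
This number is positive. Otherwise $\psi(x_0,\cdot)$ would be constant and equal to $\psi(x_0,T)=0$, which is impossible at a contact point. Thus $\Delta\Theta_0\ge c$ near $x_0$, the mean of $\Theta_0$ over $B_r$ is at least $cr^2$, and (7) gives $S\ge cr^4$.

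Next, the functions $I_k=\int_{r^2}^T|\nabla^k\psi|^2\,ds$ satisfy
$$
\Delta I_k=2I_{k+1}+|\nabla^k\psi(T)|^2-|\nabla^k\psi(r^2)|^2\ge2I_{k+1}-CSr^{-2-2k}\quad\text{in }B_{15r/8}.
$$
Take $k=1$. The mean value inequality and (7) give $I_1\le CSr^{-2}$ in $B_{3r/2}$. Testing with a cutoff function bounds the mean of $I_2$ over that ball by $CSr^{-4}$. The mean value inequality for $k=2$ then gives $I_2\le CSr^{-4}$ in $B_r$. Since $|\nabla I_1|\le2(I_1I_2)^{1/2}$, the term $2I_1$ of $\Theta$ satisfies (6).

Finally, $\psi(\cdot,T)$ is Lipschitz near $x_0$. By (7) and $S\ge cr^4$,
$$
|\psi(\cdot,T)|+r|\nabla\psi(\cdot,T)|\le C(\sqrt S/r+r)\le C\sqrt S/r\quad\text{in }B_r.
$$
So the term $\psi(\cdot,T)^2$ satisfies (6) as well. $\square$

The next lemma localizes the duality between the state and adjoint equations. For $v$ defined in $Q_1$ and extended by zero for $x\notin B_1$, put $v^z=v(\cdot+z,\cdot)$ and
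$$
[v]^2=\|v\|^2_{L^2(Q_1)}+\sup_{z\in\mathbb R^n}\int_{B_1}\|v^z(x)\|^2_{L^2(0,1)}\,d\alpha(x).
$$
The supremum over translations allows us to work with an arbitrary measure $\alpha$.

**Lemma 3.3.** *Let $\alpha\ge0$ with $\alpha(B_1)\le M$, and let $v$ be caloric in $Q_1$. Let $\beta$ be a time independent measure with bounded density with respect to $\alpha+dx$. Suppose that*
$$
\mathcal LZ=v\alpha+\beta\ \text{ in }Q_1,\qquad Z(0)=0,\qquad E:=\|Z\|_{L^1(Q_1)}+[v]<\infty .
$$
*For $\chi\in C_c^\infty(B_{1/2})$, $|z|\le1/8$ and $0<\tau\le1/4$, set*
$$
\mathcal F(z,\tau)=\int_0^\tau\!\!\int\chi v^z\,(v\,d\alpha+d\beta)\,ds .
$$
*There is a function $b\ge0$ with $\int_0^1b(s)^2\,ds/s\le CE^2$ such that*
$$
|\mathcal F(z,\tau)|\le CE\big(b(\tau)+\sqrt\tau E\big).\tag{8}
$$
*For every $0<\delta<1/4$,*
$$
|\mathcal F(z,1/4)|\le C\sqrt\delta E^2+CE\sup_{B_{3/4}\times[\delta,1/4]}(|v|+|\nabla v|).\tag{9}
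$$
*Moreover, $\|Z(s)\|_{L^1(B_{3/4})}\le C\sqrt sE$ for $s<9/16$, and the set of all such $Z$ with $E\le1$ is relatively compact in $L^1(Q_{3/4})$. The constants depend only on $n$, $M$ and $\chi$.*

*Proof.* Let $G_s$ be the heat kernel of $\mathbb R^n$, and put
$$
W(s)=\int_s^1G_{\sigma-s}*(v(\sigma)\alpha)\,d\sigma .
$$
Then $W\in C([0,1];L^1(\mathbb R^n))$ with norm at most $CE$, and $\mathcal L(Z-W)=\beta$. Hence $U=\partial_s(Z-W)$ solves $\mathcal LU=0$. By (I), $U$ and its derivatives are bounded by $CE$ in $Q_{3/4}$. The initial condition gives
$$
Z(s)=W(s)-W(0)+\int_0^sU\,d\sigma\quad\text{in }Q_{3/4}.\tag{10}
$$

Write $W(s)-W(0)=\int_0^1k_{s,\sigma}*(v(\sigma)\alpha)\,d\sigma$, where
$$
k_{s,\sigma}=1_{\{\sigma>s\}}G_{\sigma-s}-G_\sigma,\qquad \|k_{s,\sigma}\|_{L^1}\le C\min(1,s/\sigma).
$$
Define
$$
b(s)=\sqrt sE+\frac1{\sqrt s}\int_0^1\min(1,s/\sigma)\,\|v(\sigma)\|_{L^2(\alpha)}\,d\sigma .
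$$
Hardy's inequalities give $\int_0^1b^2\,ds/s\le CE^2$. The functions $s^{-1/2}\min(1,s/\cdot)$ are bounded in $L^2(0,1)$ and tend weakly to zero as $s\to0$. Thus $b\le CE$ and $b(0+)=0$. The bound on $\|Z(s)\|_{L^1}$ now follows from (10).

For $x\in B_{1/2}$ and $s\le1/4$, interior estimates give
$$
|v^z(x,s)|+\sqrt s|\nabla v^z(x,s)|\le Cs^{-(n+1)/2}\int_{|z'|<\sqrt s/8}\|v(x+z+z')\|_{L^2(0,1)}\,dz' .
$$
By Fubini's theorem and the Cauchy–Schwarz inequality in $L^2(\alpha)$,
$$
\int|k_{s,\sigma}*(v(\sigma)\alpha)|(x)\,\|v(x+z+z')\|_{L^2(0,1)}\,dx\le\|k_{s,\sigma}\|_{L^1}\|v(\sigma)\|_{L^2(\alpha)}[v].
$$
Together with (10), these inequalities imply
$$
\int_{B_{1/2}}|Z(s)|\big(|v^z(s)|+\sqrt s|\nabla v^z(s)|\big)\,dx\le CE\,b(s).\tag{11}
$$

Test the equation with $\chi v^z$ on $(s,\tau)$ and let $s\to0$. The boundary term at $s$ disappears by (11), and we obtain
$$
\mathcal F(z,\tau)=-\int\chi Z(\tau)v^z(\tau)\,dx-\int_0^\tau\!\!\int Z\,(2\nabla\chi\cdot\nabla v^z+v^z\Delta\chi)\,dx\,ds .
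$$
Now (11) gives (8). For (9), use (11) when $s<\delta$, and the bound on $\|Z(s)\|_{L^1}$ when $s\ge\delta$.

Compactness follows from (10). The functions $W$ are relatively compact by (II), and the functions $U$ by the Arzelà–Ascoli theorem. In $W(0)$, the integral over $\sigma>\delta$ is bounded in $C^1$, and the rest has $L^1$ norm at most $C\sqrt\delta$. $\square$

## 4. Regularity near the constant solution

The simplest local solution is
$$
\alpha=dx,\qquad\psi=1,\qquad R=s,\qquad Y=-s,\qquad g=0.
$$
For a local solution whose cylinder contains $Q_1$, we measure the deviation from it by
$$
v=\psi-1,\qquad Z=Y+s,\qquad\beta=\alpha-(1-g)\,dx,\qquad E=\|Z\|_{L^1(Q_1)}+[v].
$$
Then $\mathcal LZ=v\alpha+\beta$ and $Z(0)=0$. If $\alpha(B_1)\le2|B_1|$, testing with the product of $\phi(x)$ and a fixed function of $s$ gives
$$
\Big|\int\phi\,d\beta\Big|\le CE\,(\|\phi\|_\infty+\|\Delta\phi\|_\infty)\qquad\forall\phi\in C_c^2(B_1).\tag{12}
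$$
In this section, constants without subscripts depend only on $n$.

**Lemma 4.1.** *Assume $\alpha(B_1)\le2|B_1|$, $|g|\le1/2$ in $B_1$, and $E<\infty$. For $0<\delta<1/4$, put $\eta=R(\cdot,1/4)-1/4$ and*
$$
L_\delta=\sup_{B_{3/4}\times[\delta,1/4]}(|v|+|\nabla v|)+\sup_{B_{3/4}}(|\eta|+|\Delta\eta|).
$$
*Then, with $\|\cdot\|$ denoting the norm of $L^2(0,1/4)$,*
$$
\int_{B_{3/8}}(\rho+\|v\|^2)\,dx+\sup_{|z|\le1/8}\int_{B_{1/8}}\|v^z\|^2\,d\alpha\le C\big(\sqrt\delta E^2+EL_\delta\big).\tag{13}
$$

*Proof.* Put $D=\rho+\|v\|^2$ and $\mathcal E=\sqrt\delta E^2+EL_\delta$. Integrating $\partial_sR=(1+v)^2$ gives
$$
2\int_0^{1/4}v\,ds=\eta-D.
$$
Consequently,
$$
2\mathcal F(z,1/4)-\int\chi\eta^z\,d\beta=2\int\chi\,(v,v^z)\,d\alpha-\int\chi D^z\,d\alpha+\int\chi(1-g)D^z\,dx .\tag{14}
$$
The function $\eta$ is of class $C^2$, because its Laplacian is locally Lipschitz. By (9), (12) and the interior gradient estimate for $\eta$, the left side of (14) is at most $C\mathcal E$ in absolute value.

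First take $z=0$ and $\chi\ge0$ equal to one on $B_{3/8}$. Since $D=\|v\|^2$ holds $\alpha$-a.e., the right side of (14) equals
$$
\int\chi\|v\|^2\,d\alpha+\int\chi(1-g)D\,dx.
$$
Therefore
$$
\int_{B_{3/8}}\|v\|^2\,d\alpha+\int_{B_{3/8}}D\,dx\le C\mathcal E .
$$

Now take $|z|\le1/8$ and $\chi\ge0$ supported in $B_{1/4}$ and equal to one on $B_{1/8}$. Since $D^z\ge\|v^z\|^2$ everywhere, (14) gives
$$
\int\chi\|v^z\|^2\,d\alpha\le2\int\chi\,(v,v^z)\,d\alpha+C\mathcal E.
$$
Young's inequality completes the proof. $\square$

We call a local solution *$\varepsilon$-flat* if $\alpha(B_1)\le2|B_1|$, $g(0)=0$, $E\le\varepsilon$, and the following bounds hold in $B_1$:
$$
|R(\cdot,\tfrac14)-\tfrac14|\le\varepsilon,\qquad|\Theta(\cdot,\tfrac14)-1|\le\varepsilon,\qquad|\nabla\Theta(\cdot,\tfrac14)|\le\varepsilon^{3/2},\qquad|\nabla g|\le\varepsilon^{3/2}.
$$

**Lemma 4.2.** *There are $\theta\in(0,1/128)$ and $\varepsilon_0,C_0>0$, depending only on $n$, with the following property. If $X$ is $\varepsilon$-flat and $0<\varepsilon\le\varepsilon_0$, then $X[0,\theta,m,\gamma]$ is $\varepsilon/2$-flat for some $m,\gamma$ with $|m-1|+|\gamma-1|\le C_0\varepsilon$.*

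*Proof.* Let $X_k$ be $\varepsilon_k$-flat, with $\varepsilon_k\to0$. It suffices to prove the conclusion along a subsequence, with $\theta$ and $C_0$ independent of the sequence. We pass to subsequences without comment.

*Step I. The linearized adjoint state.* The functions $v_k/\varepsilon_k$ converge to a caloric function $v_*$, weakly in $L^2(Q_1)$ and in $C^\infty_{loc}(Q_1)$. Flatness and the identity $\partial_s\Theta_k=-2|\nabla v_k|^2$ give, locally uniformly in $Q_1$,
$$
\frac{\Theta_k-1}{\varepsilon_k}\to2c,\qquad|\nabla\Theta_k|\le\varepsilon_k^{3/2}+O(\varepsilon_k^2),\tag{15}
$$
for a constant $c$ with $|c|\le1/2$.

Since $\Delta R_k=\psi_k^2-\Theta_k$, we have $L_{1/8}\le C\varepsilon_k$. Thus (13) gives $\int_{B_{3/8}}\rho_k\,dx\le C\varepsilon_k^2$. From the identity
$$
R_k-s=\rho_k+2\int_0^sv_k\,d\sigma+\int_0^sv_k^2\,d\sigma
$$
we obtain
$$
\frac{R_k-s}{\varepsilon_k}\to R_*:=2\int_0^sv_*\,d\sigma\quad\text{in }\mathcal D'(B_{3/8}\times(0,1)).
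$$
These quotients, their Laplacians and their time derivatives are locally bounded. Hence the convergence is locally uniform.

By (5) and (15), $R_*-2cs$ is caloric. It tends to zero in $L^2(B_{3/8})$ as $s\to0$, so its extension by zero to $s<0$ is caloric too. It follows that, for every $N$, each derivative of $R_*-2cs$ is $O(s^N)$ in $B_{1/4}\times(0,1/2)$, with constants independent of the sequence. The same holds for $v_*-c=\frac12\partial_s(R_*-2cs)$.

*Step II. The linearized state.* By (12), $\alpha_k\to dx$ weakly\* in $B_1$. Hence $v_k\alpha_k/\varepsilon_k\to v_*$ in $\mathcal D'(Q_1)$. By Lemma 3.3, $Z_k/\varepsilon_k\to Z_*$ in $L^1(Q_{3/4})$, and $\|Z_*(s)\|_{L^1(B_{3/4})}\le C\sqrt s$.

The measures $\beta_k$ do not depend on time, so $U_*=\partial_sZ_*$ solves $\mathcal LU_*=\partial_sv_*$. By (I) and Step I, $U_*$ and its derivatives are bounded in $Q_{1/8}$, independently of the sequence. Moreover, $Z_*=\int_0^sU_*\,d\sigma$. With $d=-U_*(0,0)$, we conclude that
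$$
|d|\le C,\qquad|Z_*(x,s)+d\,s|\le Cs(|x|+s)\quad\text{in }Q_{1/8}.
$$

*Step III. The new scale.* Put $m_k=1+c\varepsilon_k$ and $\gamma_k=(1+d\varepsilon_k)/m_k$. The bounds on $c$ and $d$ determine $C_0$. For $r\le1/8$, mark the quantities belonging to $X_k[0,r,m_k,\gamma_k]$ with a superscript $r$. Then
$$
v_k^r=\frac{v_k(rx,r^2s)-c\varepsilon_k}{m_k},\qquad Z_k^r=\frac{Z_k(rx,r^2s)+d\varepsilon_kr^2s}{(1+d\varepsilon_k)r^2}.
$$
We have $\alpha_k^r(B_1)\to|B_1|$, and a change of variables gives $[v_k^r]\le Cr^{-(n+2)/2}\varepsilon_k$. Steps I and II yield
$$
\limsup_k\frac{\|Z_k^r\|_{L^1(Q_1)}}{\varepsilon_k}\le Cr,\qquad
\limsup_k\frac{L^r_{\delta,k}+\sup_{B_1}|R_k^r(\cdot,\frac14)-\frac14|}{\varepsilon_k}\le C_Nr^N
$$
for every $N$, with $C_N$ independent of $\delta$. By (15), in $B_1$ we also have
$$
\Theta_k^r(\cdot,\tfrac14)-1=o(\varepsilon_k),\qquad |\nabla\Theta_k^r(\cdot,\tfrac14)|+|\nabla g_k^r|\le(2r+o(1))\,\varepsilon_k^{3/2}.
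$$

It remains to improve the bound on $[v_k^\theta]$. Apply (13) at the scale $r=16\theta$. Its left side controls $[v_k^\theta]^2$, because two points of $B_{1/16}$ are less than $1/8$ apart. Hence
$$
\limsup_k\frac{[v_k^\theta]^2}{\varepsilon_k^2}\le C\sqrt\delta\,\theta^{-n-2}+C_N\theta^{N-(n+2)/2}.
$$
Let $\delta\to0$ and take $N=n+3$. The right side is then at most $C\theta^2$. If $\theta$ is small enough in terms of $n$, all conditions of $\varepsilon_k/2$-flatness hold for large $k$. $\square$

**Theorem 4.3.** *There is $\varepsilon_1=\varepsilon_1(n)>0$ such that every $\varepsilon_1$-flat local solution has the following properties in $B_{1/4}$. The measure $\alpha$ has a continuous positive density, and $\psi$ extends continuously to $s=0$ with $\psi(\cdot,0)>0$.*

*Proof.* Let $x\in B_{1/4}$. By (5), (12) and interior estimates for $v$, the rescaling $X[x,1/2,1,1]$ is $C\varepsilon_1$-flat if $\varepsilon_1$ is small.

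Iterate Lemma 4.2. With $r_k=\theta^k/2$, we obtain numbers $m_k(x)$ and $\gamma_k(x)$ such that $X[x,r_k,m_k(x),\gamma_k(x)]$ is $C2^{-k}\varepsilon_1$-flat. Both sequences converge uniformly in $x$, with limits in $[1/2,2]$.

Let $\phi_r$ be a standard mollifier. By (12),
$$
(\phi_{r_k}*\alpha)(x)=\gamma_k(x)\big(1+O(2^{-k}\varepsilon_1)\big).
$$
These continuous functions converge uniformly, and their limit is the density of $\alpha$. Similarly, interior estimates give
$$
\psi(x,s)=m_k(x)\big(1+O(2^{-k}\varepsilon_1)\big)\quad\text{for }r_{k+1}^2/2\le s\le r_k^2/2.
$$
So $\psi(\cdot,s)$ converges uniformly as $s\to0$ to a positive limit. $\square$

## 5. Absolute continuity of the optimal controls

**Theorem 5.1.** *Under Assumptions 1 and 2, let $\bar u$ be any solution of* (P)*. There is an open set $\Omega_{\bar u}\subset\omega$ such that:*

1. *$|\bar u|(\omega\setminus\Omega_{\bar u})=0$;*
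2. *on $\Omega_{\bar u}\times[0,T]$, the control $\bar u$ is a continuous function, and $\bar u(x,T)\ne0$ for every $x\in\Omega_{\bar u}$.*

*In particular, the restriction of $\bar u$ to $\omega$ belongs to $L^1(\omega;L^2(0,T))$.*

The proof requires a Liouville theorem and a blow-up lemma.

**Lemma 5.2.** *Let $\mathcal LY=F$, $Y(0)=0$ in $\mathbb R^n\times(0,\infty)$. Assume that $\|Y\|_{L^1(Q_t)}+|F|(Q_t)$ grows at most polynomially in $t$.*

1. *If $F$ is independent of $s$, then $Y$ is a polynomial and $F=-\partial_sY(x,0)$. If $F=0$, then $Y=0$.*
2. *If $F$ is concentrated on $\Pi\times(0,\infty)$ for a hyperplane $\Pi$, then $F=0$.*

*Proof.* In the first case, $\mathcal L\partial_sY=0$. Apply (I) in $Q_t$ and let $t\to\infty$. All derivatives of $\partial_sY$ of sufficiently high order vanish, so $Y=\int_0^s\partial_sY\,d\sigma$ is a polynomial. The equation at $s=0$ identifies $F$. If $F=0$, then $\partial_s^kY(\cdot,0)=(-\Delta)^kY(\cdot,0)=0$ for every $k$, and so $Y=0$.

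In the second case, assume $\Pi=\{x_n=0\}$. Let $\phi(x')$ have a smooth Fourier transform with compact support in $\{|\xi'|<L\}$; for $n=1$, take $\phi=1$. Let $h\in C_c^\infty(L^2,\infty)$, and define
$$
\zeta(x,s)=\int_{\xi_n>0}e^{ix\cdot\xi-s|\xi|^2}\,\hat\phi(\xi')\,h(|\xi|^2)\,2\xi_n\,d\xi .
$$
This function is caloric and rapidly decreasing on $\mathbb R^n\times[0,\infty)$. By the growth assumption it is an admissible test function, so $\int\zeta\,dF=0$.

The substitution $\lambda=|\xi|^2$ shows that $\zeta(x',0,s)$ is a nonzero constant times
$$
\phi(x')\int h(\lambda)e^{-\lambda s}\,d\lambda.
$$
Hence $\int\phi(x')e^{-\lambda s}\,dF=0$ for all $\lambda>L^2$. The Laplace transform is injective, and the admissible $\phi$ are dense in the Schwartz space. Therefore $F=0$. $\square$

**Lemma 5.3.** *Let $X$ be a local solution in $B\times(0,s_0)$ and let $x_0\in B$. Put*
$$
P(r)=r\,\alpha(B_r(x_0))\,S(x_0,r)^{1/2}.
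$$
*Assume that $P(r)/r^N\to\infty$ as $r\to0$, where either $N=n+3$, or $g=0$ and $N\ge1$ is arbitrary. Then there are radii $r_i\to0$ such that*
$$
X_i=X[x_0,r_i,m_i,\gamma_i],\qquad m_i=\frac{S(x_0,r_i)^{1/2}}{r_i},\qquad\gamma_i=\frac{\alpha(B_{r_i}(x_0))}{r_i^n},
$$
*converges to a local solution $X_\infty$ in $\mathbb R^n\times(0,\infty)$ in the following sense:*

* *$\alpha_i\to\alpha_\infty$ locally in the weak-star sense, and $Y_i\to Y_\infty$ in $L^1(Q_t)$ for all $t$;*
* *locally in $\{s>0\}$, $\psi_i$ converges smoothly, $R_i$ and $\Theta_i$ converge uniformly, and $\nabla\Theta_i$ is bounded;*
* *$\|\nabla g_i\|_\infty\to0$ and $g_\infty=0$.*

*Moreover, the measure $F=\psi_\infty\alpha_\infty$ is not zero, and $(Y_\infty,F)$ satisfies the growth assumption of Lemma 5.2.*

*Proof.* We may assume that $x_0=0$ and $g(0)=0$. Note that
$$
\int_{Q_r}|\psi|\,d\alpha\,ds\le P(r),\qquad \|g\|_{L^1(Q_r)}\le Cr^{n+3}\|\nabla g\|_\infty=o(P(r)).
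$$

*Step I. Choice of the scales.* Put $P^*(r)=P(r)+r^{-2}\|Y\|_{L^1(Q_r)}$ and fix a small $r_0$. Choose $r_i\in[1/i,r_0]$ at which $P^*(r)/r^N$ is at least half of its supremum over this interval. Then $r_i\to0$, and
$$
P^*(tr_i)\le2t^NP^*(r_i)\qquad\text{for }1\le t\le r_0/r_i.
$$

Suppose that $P(tr_i)/P^*(r_i)\to0$ for every $t\ge1$. Consider the functions $r_i^nY(r_ix,r_i^2s)/P^*(r_i)$. Their norms in $L^1(Q_t)$ are at most $2t^{N+2}$, their norms in $L^1(Q_1)$ tend to one, and their sources tend to zero locally in mass. By (II), a subsequence converges to a nonzero solution of $\mathcal LY=0$, $Y(0)=0$ with polynomial growth. This contradicts Lemma 5.2.

Hence $P(t_0r_i)\ge cP^*(r_i)$ for some $t_0\ge1$, along a subsequence. Replacing $r_i$ by $t_0r_i$, we obtain
$$
P^*(tr_i)\le Ct^NP(r_i)\qquad\text{for }1\le t\le r_0/r_i.
$$
Since $\gamma_im_ir_i^{n+2}=P(r_i)$, this means that
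$$
t\,\alpha_i(B_t)\,S_i(0,t)^{1/2}+t^{-2}\|Y_i\|_{L^1(Q_t)}\le Ct^N.
$$
Both $\alpha_i(B_t)$ and $S_i(0,t)$ are nondecreasing in $t$ and equal one at $t=1$. So each is bounded by a polynomial in $t$. Also,
$$
\|\nabla g_i\|_\infty\le r_i^{n+3}\|\nabla g\|_\infty/P(r_i)\to0.
$$

*Step II. Passage to the limit.* The bound on $S_i$ controls $\sup_{x\in B_t}\|\psi_i(x)\|_{L^2(0,t^2)}$. Thus a subsequence of $\psi_i$ converges smoothly in $\{s>0\}$. By (6) and (5), the functions $\Theta_i$ are locally bounded and uniformly Lipschitz there. It follows that $R_i$, $\partial_sR_i$ and $\Delta R_i$ are locally bounded. Together with (II), this gives all the stated convergences.

The mass of $\psi_i\alpha_i$ in $B_t\times(0,\delta)$ is at most $C_t\sqrt\delta$. Hence properties 1, 2, 4 and 5 of Definition 3.1 pass to the limit, and so do the growth bounds.

For property 3, apply (8) in an arbitrary unit ball, with $v=\psi_i$, $\beta=g_i\,dx$, $Z=Y_i$, $z=0$ and $\chi\ge0$. We get
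$$
\int\chi R_i(\cdot,\tau)\,d\alpha_i=\int_0^\tau\!\!\int\chi\psi_i^2\,d\alpha_i\,ds\le C\big(b_i(\tau)+\sqrt\tau\big).
$$
Since $\int_0^1b_i^2\,ds/s\le C$, for small $\delta$ there is $\tau\in(\delta,\sqrt\delta)$ with $b_i(\tau)^2\le C/|\log\delta|$. The function $R_i$ is nondecreasing in $s$, so
$$
\int\chi R_i(\cdot,\delta)\,d\alpha_i\le C|\log\delta|^{-1/2}.
$$
Let $i\to\infty$ and then $\delta\to0$. This shows that $\rho_\infty=0$ holds $\alpha_\infty$-a.e.

Finally, $\alpha_\infty(\bar B_1)\ge1$ and $\max_{\bar B_1}R_\infty(\cdot,1)=1$. By (5) and the strong maximum principle, $R_\infty(\cdot,2)>0$ everywhere. Thus
$$
\int_0^2\psi_\infty(x,s)^2\,ds=R_\infty(x,2)>0\quad\text{for $\alpha_\infty$-a.a. }x,
$$
and $F\ne0$. $\square$

*Proof of Theorem 5.1.* Let $\Omega_{\bar u}$ be the set of points of $\omega$ near which $\alpha$ has a continuous positive density and $\psi$ extends continuously to $s=0$ with nonzero values. This set is open, and assertion 2 follows from (3). Suppose that $\alpha(\omega\setminus\Omega_{\bar u})>0$.

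*Step I. A first blow-up.* By Lemma 2.2 and Egorov's theorem, there is a Borel set $\mathcal A\subset\omega\setminus\Omega_{\bar u}$ of contact points, with $\alpha(\mathcal A)>0$, for which one of the following holds:

* (a) $\mathcal A\subset\Omega^0$;
* (b) $\mathcal A\cap\Omega^0=\emptyset$, and $\int_0^h|\nabla\psi(x,s)|^2\,ds\to0$ uniformly on $\mathcal A$ as $h\to0$.

By the differentiation theory of Radon measures [16, Chapter 2], we can choose $x_0\in\mathcal A$ such that
$$
\lim_{r\to0}\frac{\alpha(B_r(x_0)\setminus\mathcal A)}{\alpha(B_r(x_0))}=0,\qquad\liminf_{r\to0}\frac{\alpha(B_r(x_0))}{r^n}>0 .
$$
In case (a) we can also require the second limit to be infinite, since $\Omega^0$ has Lebesgue measure zero. In both cases Lemma 3.2 gives $P(r)/r^{n+3}\to\infty$.

Let $X_i\to X_\infty$ be given by Lemma 5.3, and put $\mathcal A_i=(\mathcal A-x_0)/r_i$. For each $t$, the masses $\alpha_i(B_t)$ are bounded, so $\alpha_i(B_t\setminus\mathcal A_i)\to0$. Therefore
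$$
\operatorname{dist}(x,\mathcal A_i)\to0\qquad\forall x\in\operatorname{supp}\alpha_\infty.\tag{16}
$$
For $x\in\mathcal A_i$ and $t>0$,
$$
\int_0^t|\nabla\psi_i(x,s)|^2\,ds=m_i^{-2}\int_0^{r_i^2t}|\nabla\psi(x_0+r_ix,s)|^2\,ds .
$$
This vanishes in case (a). In case (b) it tends to zero uniformly, because $m_i\ge c$ by Lemma 3.2. With (16), we obtain
$$
\nabla\psi_\infty=0\quad\text{on }\operatorname{supp}\alpha_\infty\times(0,\infty).\tag{17}
$$

*Step II. The function $\psi_\infty$ is constant.* Suppose not. By (17) and analyticity in $x$, there is a largest $k\ge1$ such that all spatial derivatives of $\psi_\infty$ of orders $1,\dots,k$ vanish on $\operatorname{supp}\alpha_\infty\times(0,\infty)$. Choose a derivative $w$ of order $k$ and a point $(x_1,s_1)$ of this set with $\nabla w(x_1,s_1)\ne0$. Near $x_1$, the support of $\alpha_\infty$ lies in the smooth hypersurface $\{w(\cdot,s_1)=0\}$.

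Choose $x_2\in\operatorname{supp}\alpha_\infty$ near $x_1$ with $\nabla w(x_2,s_1)\neq0$ and $\liminf_{r\to0}r^{-n}\alpha_\infty(B_r(x_2))>0$. The smooth map
$$
x\mapsto\nabla\psi_\infty(x,\cdot)\in L^2(s_1,s_1+1)^n
$$
has a nonzero derivative of order $k$ at $x_2$. By (5) and Taylor's formula, for small $r$,
$$
\sup_{B_r(x_2)}\Theta_\infty(\cdot,r^2)\ge2\sup_{B_r(x_2)}\int_{s_1}^{s_1+1}|\nabla\psi_\infty|^2\,ds\ge cr^{2k}.
$$
Now (6) gives $S_\infty(x_2,2r)\ge cr^{2k+2}$.

Since $g_\infty=0$, Lemma 5.3 applies to $X_\infty$ at $x_2$. The source of the new limit is nonzero, and it is concentrated on the tangent hyperplane times $(0,\infty)$. This contradicts Lemma 5.2.

*Step III. Contradiction.* We now know that $\psi_\infty$ is a constant $m$, and $m\ne0$ by Lemma 5.3. By Lemma 5.2, $\alpha_\infty=p\,dx$ for a nonzero polynomial $p\ge0$. Also, $Y_\infty$ is a polynomial of the form $-m\,p(x)\,s+O(s^2)$.

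The function $\rho_\infty=R_\infty-m^2s$ is continuous and vanishes $\alpha_\infty$-a.e., so it vanishes everywhere. Thus $R_\infty=m^2s$ and $\Theta_\infty=m^2$.

Fix $x_*$ with $p(x_*)>0$. For $0<t<1$, consider $\tilde X_i=X_i[x_*,t,m,p(x_*)]$. As $i\to\infty$,
$$
\tilde\alpha_i(B_1)\to|B_1|+O(t),\qquad\|\tilde Y_i+s\|_{L^1(Q_1)}\to O(t),\qquad\|\nabla\tilde g_i\|_\infty\to0 .
$$
Moreover, $\tilde\psi_i\to1$, $\tilde R_i\to s$ and $\tilde\Theta_i\to1$ locally uniformly in $\{s>0\}$. For every $\delta\in(0,1)$,
$$
\|\tilde\psi_i(x)-1\|^2_{L^2(0,1)}\le2\tilde R_i(x,\delta)+2\delta+\int_\delta^1(\tilde\psi_i-1)^2\,ds\to4\delta
$$
uniformly in $B_1$. Hence $[\tilde\psi_i-1]\to0$.

Finally, $\nabla\Theta_i(\cdot,1)$ is bounded in $B_1(x_*)$, and $\partial_s\nabla\Theta_i=-2\nabla|\nabla\psi_i|^2\to0$ locally uniformly. So
$$
|\nabla\tilde\Theta_i(\cdot,1/4)|\le Ct+o(1)\quad\text{in }B_1,
$$
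with $C$ independent of $t$.

For $t$ small and $i$ large, $\tilde X_i$ is therefore $\varepsilon_1$-flat. Theorem 4.3 shows that $x_0+r_iB_{t/4}(x_*)\subset\Omega_{\bar u}$. Thus $B_{t/4}(x_*)$ does not meet $\mathcal A_i$, which contradicts (16). $\square$

**Remark 1.** Some regularity of the target is necessary. Let $x_0$ be a maximum point of $e_1>0$, and take $\omega=\Omega$, $u=e^{-\lambda_1(T-t)}\delta_{x_0}$ and $y_T=y_u(T)$. Testing the terminal condition with $e_1$ shows that this point control solves (P).

## 6. Support of the optimal null controls

In this section $\omega=\Omega$ and $y_T=0$.

The map $u\mapsto y_u(T)-e^{T\Delta}y_0$ sends $L^2(Q)$ onto $H^1_0(\Omega)$. Hence the strongly convex problem $(\mathrm P_{\kappa,\nu})$ has a unique solution $\bar u$, and the terminal condition has a multiplier in $H^{-1}(\Omega)$. The adjoint state $\bar\varphi$ therefore belongs to $L^2(Q)$. It satisfies $-\bar\varphi-\nu\bar u\in\mu\,\partial j(\bar u)$. Solving this inclusion pointwise in $x$, as in [4, Theorem 3.3], gives
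$$
-\partial_t\bar\varphi+A\bar\varphi=\kappa(\bar y-y_d),\qquad\bar u=-a(x)\bar\varphi,\qquad a(x)=\frac1\nu\Big(1-\frac\mu{\|\bar\varphi(x)\|_{L^2(0,T)}}\Big)^+.\tag{18}
$$
Here $a(x)=0$ where $\bar\varphi(x)=0$. So the sparsity relation of [4] still holds. We show that it no longer forces the control to vanish on an open set.

### 6.1. Full support

**Theorem 6.1.** *Let Assumption 1 hold, with $\omega=\Omega$ and $y_T=0$. Let $O\subset\Omega$ be open and nonempty, and suppose that $\bar u$ vanishes on $O\times(0,T)$.*

1. *If $\bar u$ solves* (P) *or $(\mathrm P_{0,\nu})$, then $y_0=0$ in $\Omega$.*
2. *If $\bar u$ solves $(\mathrm P_{\kappa,\nu})$ with $\kappa>0$, then $\bar y=0$ in $O\times(0,T)$ and $y_0=0$ in $O$.*

*In particular, if $y_0\ne0$, the set $\Omega_{\bar u}$ of Theorem 5.1 is dense in $\Omega$.*

**Lemma 6.2.** *Let $0<\beta_k\to\infty$, and let $p_k,q_k$ be real. Assume that $\sum_k|p_k|e^{\delta\sqrt{\beta_k}}<\infty$ for some $\delta>0$, and that $\sum_k|q_k|e^{-\beta_kt}<\infty$ for all $t>0$. Suppose that*
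$$
h(t)=\sum_{k\ge1}p_ke^{-\beta_k(T-t)}+q_0+\sum_{k\ge1}q_ke^{-\beta_kt},\qquad0<t\le T,
$$
*vanishes at $T$ together with all its derivatives. Then $q_0=0$, and $\sum_{\beta_k=\beta}p_k=\sum_{\beta_k=\beta}q_k=0$ for every $\beta>0$.*

*Proof.* Define
$$
U(\xi)=\sum_{k\ge1}p_k\cos(\sqrt{\beta_k}\,\xi),\qquad V(\xi)=q_0+\sum_{k\ge1}q_ke^{-\beta_kT}\cosh(\sqrt{\beta_k}\,\xi).
$$
The function $U$ is holomorphic for $|\operatorname{Im}\xi|<\delta$ and bounded on $\mathbb R$. The function $V$ is entire and satisfies
$$
|V(\xi)|\le Ce^{(\operatorname{Re}\xi)^2/(2T)}.
$$
Both functions are even, and $(U+V)^{(2l)}(0)=(-1)^lh^{(l)}(T)=0$ for all $l\ge0$. Hence $V=-U$ on $\mathbb R$, and $V$ is bounded there.

For $\varepsilon>0$, consider $V(\xi)e^{i\varepsilon\xi^2}$ in the first quadrant. It is bounded, independently of $\varepsilon$, on the real axis and in the region $\operatorname{Im}\xi\ge\operatorname{Re}\xi/(4\varepsilon T)$. The remaining sector has opening less than $\pi/2$, and the function has order at most two. By the Phragmén–Lindelöf theorem, the same bound holds in that sector.

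Letting $\varepsilon\to0$ and using the symmetries of $V$, we find that $V$ is bounded in $\mathbb C$. So $V$ and $U$ are constant. The conclusion follows from uniqueness of the coefficients of the absolutely convergent cosine series $U(\xi)$ and $V(i\xi)$, $\xi\in\mathbb R$. $\square$

*Proof of Theorem 6.1.* Fix a real $\chi\in C_c^\infty(O)$ and put $h(t)=(\bar y(t),\chi)$. The control vanishes in $O$, so $h^{(l)}(t)=(\bar y(t),\Delta^l\chi)$. All these derivatives vanish at $T$.

The Dirichlet heat kernel is dominated by $G_t$. Hence there is $\delta>0$ such that
$$
|(A+\lambda)^{-1}\chi|\le Ce^{-2\delta\sqrt\lambda}\quad\text{in }\Omega\setminus O,\qquad\lambda\ge\lambda_1.\tag{19}
$$

*Step I. The case without tracking.* By (3) or (18), we have $\bar u(t)=\psi(T-t)\alpha$. Here $\alpha\ge0$ is a finite measure with $\alpha(O)=0$, and $\psi(s)=\sum_kf_ke^{-\lambda_ks}e_k$ with $|f_k|\le C\sqrt{\lambda_k}$. Define
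$$
w(t)=\int_{-\infty}^te^{(t-t')\Delta}\big(\psi(T-t')\alpha\big)\,dt',\qquad z=y_0-w(0)\in L^1(\Omega).
$$
Then $\bar y(t)=w(t)+e^{t\Delta}z$. For $0<t<T$ this gives
$$
h(t)=\sum_ke^{-\lambda_k(T-t)}f_k\int e_k\,(A+\lambda_k)^{-1}\chi\,d\alpha+\sum_ke^{-\lambda_kt}(z,e_k)(\chi,e_k).
$$

By (19), Lemma 6.2 applies. Since $\chi$ is arbitrary, the projection of $z$ on each eigenspace vanishes in $O$. By analyticity it vanishes in $\Omega$. Thus $z=0$, and $w(T)=\bar y(T)=0$.

Testing $w(T)$ with $\psi(\tau)$, $\tau>0$, gives
$$
\int_0^\infty\!\!\int_\Omega\psi(s+\tau)\psi(s)\,d\alpha\,ds=0 .
$$
Since $\psi\in L^2(\alpha\otimes ds)$, we may let $\tau\to0$ and conclude that $\bar u=0$. Then $e^{T\Delta}y_0=0$, so $y_0=0$.

*Step II. The case $\kappa>0$.* By (18), $a=0$ a.e. in $O$. The operator $I+\kappa A^{-1}aA^{-1}$ is invertible on $L^2(\Omega)$, so the stationary system
$$
Ay_\infty=-a\varphi_\infty,\qquad A\varphi_\infty=\kappa(y_\infty-y_d)
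$$
has a solution. Put $z=\bar y-y_\infty$ and $\varphi=\bar\varphi-\varphi_\infty$. In the weak sense,
$$
z'+Az=-a\varphi,\qquad\kappa z=A\varphi-\varphi',\qquad\varphi''=(A^2+\kappa a)\varphi .
$$

The self-adjoint operator $A^2+\kappa a$ has an orthonormal basis of eigenfunctions $\phi_k$, with eigenvalues $\beta_k^2$ and $\beta_k\ge\lambda_k$. Thus
$$
(\varphi(t),\phi_k)=c_ke^{-\beta_k(T-t)}+d_ke^{-\beta_kt}.
$$
Since $\varphi\in L^2(Q)$, we have $|c_k|+|d_k|\le C\sqrt{\beta_k}$. It follows that
$$
\kappa h(t)=\sum_kc_ke^{-\beta_k(T-t)}\big((A-\beta_k)\phi_k,\chi\big)+\kappa(y_\infty,\chi)+\sum_kd_ke^{-\beta_kt}\big((A+\beta_k)\phi_k,\chi\big).
$$
The eigenvalue equation reads $(A+\beta_k)(A-\beta_k)\phi_k=-\kappa a\phi_k$. By (19),
$$
\big((A-\beta_k)\phi_k,\chi\big)=-\kappa\big(a\phi_k,(A+\beta_k)^{-1}\chi\big)=O\big(e^{-2\delta\sqrt{\beta_k}}\big).
$$
Lemma 6.2 gives $h\equiv0$. Since $\chi$ is arbitrary, $\bar y=0$ in $O\times(0,T)$. Letting $t\to0$ gives $y_0=0$ in $O$. $\square$

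### 6.2. Consequences for approximations

Penalized or discretized versions of (P) may have sparse solutions. The two theorems show that this sparsity is lost in the limit.

**Corollary 6.3.** *Let Assumption 1 hold, with $\omega=\Omega$, $y_T=0$ and $y_0\ne0$. Let $u_i\in\mathcal M$ satisfy*
$$
\limsup_i\|u_i\|_{\mathcal M}\le\min(\mathrm P),\qquad (y_{u_i}(T),e_k)\to0\quad\text{for every }k.
$$
*Then, for every sequence $r_i\to0$,*
$$
\sup_{x\in\Omega}\operatorname{dist}(x,\operatorname{supp}|u_i|)\to0,\qquad\sup_{x\in\Omega}|u_i|(B_{r_i}(x)\cap\Omega)\to0 .
$$

*Proof.* Every subsequence has a further subsequence along which $u_i\to\bar u$ weakly\* in $\mathcal M$ and $|u_i|\to\alpha'$ weakly\* as measures on $\bar\Omega$. The limit $\bar u$ is feasible, and hence optimal. Since $\alpha'\ge|\bar u|$ and $\alpha'(\bar\Omega)\le\min(\mathrm P)$, we have $\alpha'=|\bar u|$.

By Theorems 5.1 and 6.1, this measure has no atoms and charges every ball that meets $\Omega$. Both limits follow by compactness of $\bar\Omega$. $\square$

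The hypotheses hold for minimizers of $\|u\|_{\mathcal M}+i\|y_u(T)\|^2_{L^2(\Omega)}$. They also hold for controls of minimal norm that annihilate the first $i$ modes of $y_u(T)$, which can be chosen with finitely many atoms [2]. Those atoms become dense in $\Omega$, and the largest mass carried by any one of them tends to zero. The same conclusion applies to any finite element scheme whose controls satisfy the two hypotheses of the corollary.

**Remark 2.** Full support is meant in the topological sense. For null controls with $\omega=\Omega$ and $y_0\neq0$, we have shown that $\Omega\setminus\Omega_{\bar u}$ is relatively closed, nowhere dense and $|\bar u|$-null. We have not shown that its Lebesgue measure is zero. Uniqueness for (P) and the extension to the semilinear equations of [4] are also left open.

## REFERENCES

[1] J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, *J. Eur. Math. Soc.*, **16** (2014), 2433–2475.

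[2] K. Bredies and M. Carioni, Sparsity of solutions for variational inverse problems with finite-dimensional data, *Calc. Var. Partial Differential Equations*, **59** (2020), Paper 14.

[3] E. Casas, R. Herzog and G. Wachsmuth, Analysis of spatio-temporally sparse optimal control problems of semilinear parabolic equations, *ESAIM Control Optim. Calc. Var.*, **23** (2017), 263–295.

[4] E. Casas, M. Mateos and A. Rösch, Finite element approximation of sparse parabolic control problems, *Math. Control Relat. Fields*, **7** (2017), 393–417.

[5] E. Casas, M. Mateos and A. Rösch, Improved approximation rates for a parabolic control problem with an objective promoting directional sparsity, *Comput. Optim. Appl.*, **70** (2018), 239–266.

[6] E. Casas and E. Zuazua, Spike controls for elliptic and parabolic PDEs, *Systems Control Lett.*, **62** (2013), 311–318.

[7] G. De Philippis and F. Rindler, On the structure of $\mathcal A$-free measures and applications, *Ann. of Math.*, **184** (2016), 1017–1039.

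[8] L. C. Evans, Quasiconvexity and partial regularity in the calculus of variations, *Arch. Rational Mech. Anal.*, **95** (1986), 227–252.

[9] M. Feldman and R. J. McCann, Uniqueness and transport density in Monge's mass transportation problem, *Calc. Var. Partial Differential Equations*, **15** (2002), 81–113.

[10] J. Frehse, On the regularity of the solution of the biharmonic variational inequality, *Manuscripta Math.*, **9** (1973), 91–103.

[11] B.-Z. Guo, Y. Xu and D.-H. Yang, Optimal actuator location of the minimum norm controls for heat equation with general controlled domain, arXiv:1501.05448.

[12] W. Hensgen, A simple proof of Singer's representation theorem, *Proc. Amer. Math. Soc.*, **124** (1996), 3211–3212.

[13] R. Herzog, G. Stadler and G. Wachsmuth, Directional sparsity in optimal control of partial differential equations, *SIAM J. Control Optim.*, **50** (2012), 943–963.

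[14] K. Kunisch, K. Pieper and B. Vexler, Measure valued directional sparsity for parabolic optimal control problems, *SIAM J. Control Optim.*, **52** (2014), 3078–3108.

[15] G. Lebeau and L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations*, **20** (1995), 335–356.

[16] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[17] I. Mazari-Fouquer, Y. Privat and E. Trélat, Large-time optimal observation domain for linear parabolic systems, arXiv:2402.03980.

[18] S. Micu and E. Zuazua, Regularity issues for the null-controllability of the linear 1-d heat equation, *Systems Control Lett.*, **60** (2011), 406–413.

[19] A. Münch and F. Periago, Optimal distribution of the internal null control for the one-dimensional heat equation, *J. Differential Equations*, **250** (2011), 95–111.

[20] A. Münch and E. Zuazua, Numerical approximation of null controls for the heat equation: ill-posedness and remedies, *Inverse Problems*, **26** (2010), 085018.

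[21] K. Pieper and B. Vexler, A priori error analysis for discretization of sparse elliptic optimal control problems in measure space, *SIAM J. Control Optim.*, **51** (2013), 2788–2808.

[22] G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices, *Comput. Optim. Appl.*, **44** (2009), 159–181.
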